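\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\val}{\operatorname{val}}
\newcommand{\GGV}{\textsc{GG-Value}}

\title{Optimal play for Gold Grabbing on cographs\\ and a dichotomy for $H$-free graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gold Grabbing Game, two players take turns deleting a non-cut vertex of a connected weighted graph and keeping its weight. Taking the heaviest available vertex is known to be optimal on some complete split graphs, but it fails already on a threshold graph with four vertices. We solve the game on all connected cographs: the value is given by a closed formula, and there is an optimal strategy that uses only the order of the weights. Cographs are the only connected graphs on which that order always determines an optimal move in every position. We then prove that deciding whether the value reaches a given bound is polynomial on $H$-free graphs if $H$ is an induced subgraph of $P_4$, and NP-hard for every other graph $H$. The problem is NP-hard on graphs covered by two cliques, with only three distinct weights. With weights in binary, it is PSPACE-complete on split graphs and on bipartite graphs.
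\end{abstract}

\section{Introduction}

\emph{Gold Grabbing} (GG) is played on a connected graph $G$ whose vertices carry weights. Alice begins, and she and Bob then alternate. A move deletes one vertex, whose weight goes to the player who moved, and it must leave the graph connected. Play continues until nothing is left. Alice's total minus Bob's total, when both play as well as possible, is the \emph{value} $\val(G)$.

The game appears on paths in the puzzle book of \citet{winkler}. On trees of even order, \citet{micek} guaranteed Alice a quarter of the weight. \citet{seacrest} raised this to a half and conjectured the same for bipartite graphs of even order; special cases were proved by \citet{egawa} and \citet{boriboon}. The effect of forbidden induced subgraphs on Alice's share was studied by \citet{eoh}, \citet{doki} and \citet{hollom}. These papers bound the value. Less is known about computing it. There are a linear-time algorithm for paths \citep{brown,idziaszek} and a quadratic one for cycles \citep{brown}, whereas \citet{cibulka} proved that deciding the winner on arbitrary graphs is PSPACE-complete.

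Our starting point is the work of \citet{brandao}, who asked when a simple rule gives optimal play. They proved that the greedy strategy, which takes the heaviest non-cut vertex, is optimal on the complete split graphs $CS_{(1,n)}$ and $CS_{(2,n)}$, and they gave a split graph on which it fails. They proposed to study threshold graphs next and, more generally, to find the structure responsible for optimality. Their counterexample is in fact a threshold graph, so that class needs a different rule. The attractive feature of greedy play is that it only compares weights and never adds them. We therefore ask on which graphs \emph{some} strategy with this feature is optimal, and what optimal play costs elsewhere.

Both questions lead to \emph{cographs}, the graphs with no induced path $P_4$ on four vertices. They include all threshold graphs and all complete split graphs. We prove the following.

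\begin{itemize}
\item Let $G$ be a connected cograph with weights $w_1\le\dots\le w_n$, and let $L_i$ be the set of its $i$ lightest vertices. Then (Theorem~\ref{thm:main})
\begin{equation}\label{eq:formula}
\val(G)=\sum_{i=1}^{n}(-1)^{n-i}w_i\;+\;2(-1)^n\sum_{\substack{i<n \text{ even}\\ G[L_i]\text{ disconnected}}}(w_{i+1}-w_i).
\end{equation}
To find an optimal move, imagine deleting the vertices from the heaviest down, and take the first one whose deletion does not change whether the graph is connected.

\item A connected graph is a cograph if and only if, for each order of its vertices, a single strategy is optimal in every position for all weights in that order (Theorem~\ref{thm:ordinal}).

\item Deciding whether $\val(G)$ reaches a given bound is polynomial on $H$-free graphs if $H$ is an induced subgraph of $P_4$, and NP-hard otherwise. With weights in binary, it is PSPACE-complete whenever $H$ contains a cycle or an induced $2K_2$ (Theorem~\ref{thm:dichotomy}). On split graphs with such weights, it is PSPACE-complete even to decide whether the greedy move is optimal (Corollary~\ref{cor:greedy}).
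\end{itemize}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:ordinal} gives a counterexample on $P_4$, develops a way of measuring what each move loses, and solves the game on cographs. Section~\ref{sec:hard} contains the reductions and the dichotomy, and Section~\ref{sec:conclusion} lists the questions that remain.

\section{Preliminaries}\label{sec:prelim}

Graphs are finite and simple. A vertex set is \emph{connected} if the subgraph it induces is connected, and the empty set counts as connected. A vertex $v$ of a connected graph $G$ is \emph{feasible} if $G-v$ is connected, and is a \emph{cut vertex} otherwise. Weights are non-negative integers. Allowing zero is harmless, because adding $1$ to all weights changes the outcome of every play by the same amount, $|V(G)|\bmod 2$.

The value satisfies $\val(\emptyset)=0$ and
\begin{equation}\label{eq:rec}
\val(G)=\max\{w(v)-\val(G-v) : v\text{ is feasible}\}.
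\end{equation}
A move is \emph{optimal} if it attains this maximum. A \emph{position} of $G$ is a non-empty connected induced subgraph. Every position can occur in a play: extend one of its spanning trees to a spanning tree of $G$, and delete the other vertices as leaves. A \emph{strategy} selects a feasible vertex in every position, and it is \emph{optimal} if all the selected moves are optimal.

The problem \GGV{} asks, for a connected weighted graph $G$ and an integer $\theta$, whether $\val(G)\ge\theta$. Numbers are written in binary. Evaluating \eqref{eq:rec} depth first shows that the problem is in PSPACE.

A graph is \emph{$H$-free} if it has no induced subgraph isomorphic to $H$. It is \emph{split} if its vertices can be partitioned into a clique and an independent set, and \emph{co-bipartite} if they can be partitioned into two cliques. We write $2K_2$ for two disjoint edges and $3K_1$ for three isolated vertices.

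\subsection{Rankings and the Peeling Strategy}

A \emph{ranking} of $G$ is an ordering $u_1,\dots,u_n$ of its vertices. A weight function is \emph{compatible} with it if $w(u_1)\le\dots\le w(u_n)$. We write $w_i=w(u_i)$ and $L_i=\{u_1,\dots,u_i\}$, with $w_0=0$ and $L_0=\emptyset$. A connected graph is \emph{ordinal} if, for each ranking, there is one strategy that is optimal for every compatible weight function.

Given a ranking, let $j\le n$ be the largest index such that $L_j$ and $L_{j-1}$ are both connected or both disconnected. It exists because $L_1$ and $L_0$ are connected. We call $u_j$ the \emph{peeling move}. The \emph{peeling strategy} makes this move in every position, using the ranking inherited from $G$. We will see that on cographs the move is always feasible.

\smallskip
\noindent\textbf{Example.} The counterexample of \citet{brandao} is a triangle $acd$ with a leaf $b$ attached to $c$, where $w(d)=2$, $w(a)=50$, $w(b)=51$ and $w(c)=100$. Here $L_4$ is connected, $L_3=\{d,a,b\}$ is disconnected, and $L_2=\{d,a\}$ and $L_1$ are connected. The peeling move is $a$, whereas the greedy move is $b$.

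\section{Ordinal Approaches}\label{sec:ordinal}

\subsection{Counterexample for the Path $P_4$}\label{sec:P4}

Rank the path $abcd$ in the order $d,a,c,b$. Only $a$ and $d$ are feasible, and \eqref{eq:rec} gives the following for two compatible weight functions.
\[
\begin{array}{c|cc}
(w(a),w(b),w(c),w(d)) & w(a)-\val(P_4-a) & w(d)-\val(P_4-d)\\ \hline
(2,5,3,1) & -1 & 1\\
(3,5,4,1) & 1 & -1
\end{array}
\]
No move is optimal for both. Hence no graph that has $P_4$ as a position is ordinal.

\subsection{Lemmas on Losses}

In this subsection $G$ is any connected graph, with $n$ vertices. We use the standard decomposition of a weight function into level sets. Put $L(t)=\{v: w(v)\le t\}$, so that $w(v)$ is the number of integers $t\ge0$ with $v\notin L(t)$. At each level we predict the balance between the players, and we charge each move for departing from the prediction.

\smallskip
\noindent\textbf{Notation.} For a vertex set $S$, let $\delta(S)=1$ if $S$ is disconnected and has even size, and let $\delta(S)=0$ otherwise. For $L\subseteq V(G)$, let $p(G,L)\in\{0,1\}$ be the parity of $|V(G)\setminus L|$, and put
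\[
f(G,L)=p(G,L)+2(-1)^n\delta(L),\qquad F(G)=\sum_{t\ge0}f(G,L(t)).
\]
The sum is finite because $f(G,V(G))=0$. In a later position, $L$ always stands for the part of $L$ that remains. The \emph{loss at $L$} of a feasible move $v$ is
\begin{equation}\label{eq:loss}
\ell(G,L,v)=f(G,L)+f(G-v,L\setminus\{v\})-[v\notin L],
\end{equation}
where $[v\notin L]$ is $1$ if $v\notin L$ and $0$ otherwise.
\smallskip

For $w_i\le t<w_{i+1}$ we have $L(t)=L_i$. So the terms $p$ contribute $(w_n-w_{n-1})+(w_{n-2}-w_{n-3})+\cdots$ to $F(G)$, and $F(G)$ is exactly the right-hand side of \eqref{eq:formula}.

\begin{lemma}[Loss of a Move]\label{lem:loss}
Let $v$ be feasible and $L\subseteq V(G)$. If $v\notin L$, then $\ell(G,L,v)=0$. If $v\in L$, and $L^*$ is whichever of $L$ and $L\setminus\{v\}$ has even size, then
\[
\ell(G,L,v)=2\,|p(G,L)-\delta(L^*)|.
\]
In particular, losses are never negative.
\end{lemma}

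\begin{proof}
Write $p=p(G,L)$. If $v\notin L$, then $f(G-v,L)=1-p-2(-1)^n\delta(L)$, and the loss is $0$. If $v\in L$, then $p(G-v,L\setminus\{v\})=p$ and $\delta(L)-\delta(L\setminus\{v\})=(-1)^{|L|}\delta(L^*)$. Therefore
\[
\ell(G,L,v)=2p+2(-1)^{n+|L|}\delta(L^*)=2p+2(-1)^p\delta(L^*).
\]
This is $2\delta(L^*)$ for $p=0$ and $2-2\delta(L^*)$ for $p=1$.
\end{proof}

\begin{lemma}[Accounting]\label{lem:account}
\leavevmode
\begin{enumerate}
\item[(i)] Every feasible $v$ satisfies $w(v)-F(G-v)=F(G)-\sum_{t\ge0}\ell(G,L(t),v)$.
\item[(ii)] Fix $L\subseteq V(G)$. Suppose that, in a complete play from $G$, every move of the first player has loss $0$ at $L$. Then the number of vertices outside $L$ taken by that player, minus the number taken by the opponent, is at least $f(G,L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), sum \eqref{eq:loss} over the sets $L(t)$. For (ii), add the equations \eqref{eq:loss} of the successive moves with alternating signs. The terms $f$ telescope, and the difference in question equals $f(G,L)$, minus the losses of the first player, plus the losses of the second. The latter are non-negative by Lemma~\ref{lem:loss}.
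\end{proof}

\subsection{Cographs}

We now need a move that has no loss at any level. This is where the absence of $P_4$ is used.

\subsubsection{Structural lemmas}

The first lemma is a well-known property of cographs.

\begin{lemma}[Change of Connectivity]\label{lem:change}
Let $S$ be a vertex set of a cograph and let $u\in S$. Suppose that exactly one of $S$ and $S\setminus\{u\}$ is connected. If $S$ is connected, then $u$ is adjacent to all of $S\setminus\{u\}$. Otherwise $u$ has no neighbor in $S$.
\end{lemma}

\begin{proof}
If $S\setminus\{u\}$ is connected, a neighbor of $u$ in it would make $S$ connected. Now let $S$ be connected, so that $u$ has a neighbor in each component of $S\setminus\{u\}$. If some component also contains a non-neighbor of $u$, then it contains an edge $xy$ with $u$ adjacent to $x$ and not to $y$. For a neighbor $z$ of $u$ in another component, $zuxy$ is an induced $P_4$.
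\end{proof}

\begin{lemma}[Peeling Loses Nothing]\label{lem:peel}
In a connected cograph $G$ with a ranking, the peeling move $u_j$ is feasible, and $\ell(G,L_i,u_j)=0$ for $0\le i\le n$.
\end{lemma}

\begin{proof}
By the choice of $j$, the sets $L_n,L_{n-1},\dots,L_j$ are alternately connected and disconnected. Thus, for $i\ge j$,
\begin{equation}\label{eq:alt}
L_i\text{ is disconnected}\iff n-i\text{ is odd}\iff p(G,L_i)=1.
\end{equation}
We claim that, for $i\ge j$, the set $L_i\setminus\{u_j\}$ is connected if and only if $L_i$ is, except possibly when $i=2$ and $L_2$ is disconnected. For $i=j$ this is the definition of $j$. For $i>j$, apply Lemma~\ref{lem:change} to $L_i$ and $u_i$. If $L_i$ is connected, then $u_i$ is adjacent to the rest of $L_i$, so $L_i\setminus\{u_j\}$ is connected. If $L_i$ is disconnected, then $u_i$ is isolated in it, so $L_i\setminus\{u_j\}$ is disconnected provided that $i\ge3$. This proves the claim.

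The case $i=n$ shows that $u_j$ is feasible. For $i\ge j$, the set $L_i^*$ of Lemma~\ref{lem:loss} is connected if and only if $L_i$ is; this includes $i=2$, because $L_2^*=L_2$. By \eqref{eq:alt} we get $\delta(L_i^*)=p(G,L_i)$, so the loss is $0$. For $i<j$ the loss is $0$ because $u_j\notin L_i$.
\end{proof}

\subsubsection{Main Theorem}

\begin{theorem}[Solution of GG on Cographs]\label{thm:main}
Let $G$ be a connected cograph with a ranking and a compatible weight function. Then $\val(G)$ is given by \eqref{eq:formula}, and the peeling strategy is optimal. The value and an optimal move can be found with $O(|E(G)|+n\log n)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
We prove $\val(G)=F(G)$ by induction on $n$, the empty graph being trivial. If $v$ is feasible, then $G-v$ is a connected cograph. By the induction hypothesis and Lemmas~\ref{lem:account}(i) and~\ref{lem:loss},
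\[
w(v)-\val(G-v)=F(G)-\sum_{t\ge0}\ell(G,L(t),v)\le F(G).
\]
Each $L(t)$ is one of the sets $L_i$, even when there are ties. By Lemma~\ref{lem:peel}, the peeling move is feasible and attains equality. So $\val(G)=F(G)$ by \eqref{eq:rec}, and this move is optimal. The same holds in every position.

For the algorithm, sort the vertices and insert them in increasing order. Maintain the components, relabeling the smaller one whenever two merge. This determines which $L_i$ are connected within the stated bound.
\end{proof}

\noindent\textbf{Example.} In the example of Section~\ref{sec:prelim} the set $L_2$ is connected, so the value is $100-51+50-2=97$. The graph $CS_{(2,3)}$ treated by \citet{brandao} has weights $6,10$ on its clique and $3,5,8$ on its independent set. Only $L_2$ is disconnected, so the value is $(10-8+6-5+3)-2(6-5)=4$. Both agree with the values found there.

\begin{theorem}[Ordinal Graphs]\label{thm:ordinal}
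A connected graph is ordinal if and only if it is a cograph.
\end{theorem}

\begin{proof}
The peeling strategy depends only on the graph and the ranking, so connected cographs are ordinal by Theorem~\ref{thm:main}. Any other connected graph has $P_4$ as a position, and Section~\ref{sec:P4} applies.
\end{proof}

The first sum in \eqref{eq:formula} is the value of the complete graph with the same weights. Among connected cographs with given weights, the complete graph is therefore a worst case for Alice when $n$ is even, and a best case when $n$ is odd.

Theorem~\ref{thm:main} also explains the success of greedy play on complete split graphs, for any size of the clique. If the heaviest vertex is feasible, it is the peeling move. Otherwise the position is a star whose center is heaviest. With at least three leaves, the peeling move is the heaviest leaf, and with two leaves both moves give the same outcome.

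\section{Hardness Beyond Cographs}\label{sec:hard}

\subsection{Co-bipartite Graphs}

The game is trivial on one clique. We show that it is NP-hard on two. In the reduction, Alice has to delete a vertex cover of the edges between two cliques before Bob exhausts a supply of universal vertices. If she succeeds, a cograph remains, and Section~\ref{sec:ordinal} evaluates it.

We reduce from \textsc{Clique}. Let $\Gamma$ be a graph and let $k\ge3$. Let $E'$ contain three copies of each edge of $\Gamma$, and put
\[
r=3\binom k2,\qquad q=|E'|+k.
\]
We may assume $|E'|\ge r$, since otherwise $\Gamma$ has no $k$-clique. Let $J$ be the bipartite graph with sides $P=V(\Gamma)\cup\{x_e:e\in E'\}$ and $P'=\{y_e:e\in E'\}$, in which $y_e$ is adjacent to $x_e$ and to the two ends of $e$. If $|V(J)|+q$ is odd, add an isolated vertex to $P$. Encoding cliques by constrained bipartite vertex covers is a known idea; see \citet{kuo}.

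\begin{lemma}[Covers]\label{lem:cover}
If $\Gamma$ has a $k$-clique, then $J$ has a vertex cover of size $q$ containing $r$ of the vertices $x_e$. Otherwise, every vertex cover of size at most $q$ contains at most $r-3$ of them.
\end{lemma}

\begin{proof}
Given a $k$-clique, take its vertices, the $x_e$ with $e$ inside the clique, and the $y_e$ for all other $e$.

Suppose there is no $k$-clique. Let $C$ be a cover with $|C|\le q$, and let $U=C\cap V(\Gamma)$. Since $C$ meets every pair $\{x_e,y_e\}$, we have $|U|\le k$, and $C$ contains at most $k-|U|$ whole pairs. If $y_e\notin C$, both ends of $e$ lie in $U$. So the number of $x_e$ in $C$ is at most $3|E(\Gamma[U])|+k-|U|$. For $|U|=k$ this is at most $r-3$. For $|U|<k$ it is at most $3\binom{k-1}{2}+k=r-2k+3\le r-3$.
\end{proof}

\begin{theorem}[Two Cliques]\label{thm:cobip}
\GGV{} is NP-hard on co-bipartite graphs, even when the weights lie in $\{0,N,N+1\}$, where $N$ is the number of vertices.
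\end{theorem}

\begin{proof}
Add two vertices $a,b$ to $J$, and turn $P\cup\{a\}$ and $P'\cup\{b\}$ into cliques. Then add $q$ vertices, called \emph{tokens}, each adjacent to all other vertices. The resulting graph $G$ is connected and co-bipartite, and its order $N$ is even. The tokens and the $x_e$ are called \emph{rich} and have weight $N+1$. The vertices $a,b$ have weight $0$, and all others have weight $N$. A position with no edge of $J$ is a cograph, since it consists of at most two disjoint cliques together with universal vertices.

The outcome of a play is $ND_1+D_2$. Here $D_1$ is the number of vertices outside $L(0)=\{a,b\}$ taken by Alice minus the number taken by Bob, and $D_2$ is the same difference for the rich vertices, which are those outside $L(N)$. We show that
\[
\val(G)\ge\theta:=2N+r-q\iff\Gamma\text{ has a $k$-clique}.
\]

Suppose that there is a $k$-clique, and let $C$ be the cover given by Lemma~\ref{lem:cover}. Alice takes a vertex of $C$ as long as one remains. Before each such move Bob has moved at most $q-1$ times, so a token is present and her move is feasible. At most $q-r$ of these vertices are not rich. Hence these moves and Bob's replies contribute at least $r-q$ to $D_2$. What remains is a cograph $G'$ of even order, on which Alice uses the peeling strategy. By Lemmas~\ref{lem:peel} and~\ref{lem:account}(ii), the rest of the play contributes at least $f(G',L(N))\ge0$ to $D_2$. Moreover, all her moves in the game have loss $0$ at $L(0)$, the early ones because they lie outside $L(0)$. So $D_1\ge f(G,L(0))=2$, and the outcome is at least $\theta$.

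Now suppose that there is no $k$-clique. Each player makes $N/2$ moves, so $D_1\le2$ always, and $D_1\le0$ if Alice takes $a$ or $b$. In the latter event the outcome is at most $N<\theta$. Bob takes a feasible token at each turn as long as he can. Let $G'$ be the first position in which he cannot. It has odd order, and we may assume that it contains $a$ and $b$.

\medskip
\textbf{Case 1: $G'$ contains no token.}
We claim that, while $a$ and $b$ are both present, Bob has a feasible move other than these two. A connected graph that is not a path has at least three feasible vertices, because it is a cycle or has a spanning tree with at least three leaves. So the claim could fail only on a path of odd order with ends $a$ and $b$. Order $3$ is impossible, since only tokens are adjacent to both $a$ and $b$. Order at least $5$ is impossible, since $G$ is $3K_1$-free. Thus Bob can force Alice to take $a$ or $b$.

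\medskip
\textbf{Case 2: $G'$ contains a token.}
This token is a cut vertex. Hence it is the only token left, and no edge of $J$ remains. Suppose Alice has taken $s$ tokens. Then Bob has made $q-1-s$ moves and Alice has made $q-s$. Her other $q-2s$ vertices form a vertex cover of $J$; let $\rho$ of them be of the form $x_e$. By adding up to $2s$ further vertices $x_e$, we obtain a cover of size at most $q$ containing $\min\{\rho+2s,|E'|\}$ of them. Since $|E'|\ge r$, Lemma~\ref{lem:cover} gives $\rho+2s\le r-3$. The contribution to $D_2$ so far is therefore
\[
(\rho+s)-(q-1-s)\le r-q-2.
\]
Bob now uses the peeling strategy on the cograph $G'$. As $G'$ has odd order, $\delta(L)=1$ implies $p(G',L)=1$, so $f(G',L)\ge-1$ for every $L$. By Lemmas~\ref{lem:peel} and~\ref{lem:account}(ii), the rest of the play adds at most $1$ to $D_2$. The outcome is at most $2N+r-q-1<\theta$.
\end{proof}

\subsection{Split Graphs and Bipartite Graphs}

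One reduction handles both classes. Its opening encodes a formula by layers of conflicting vertices, in the manner of \citet{schaefer} for Node Kayles. Its endgame adapts the strategies for Bob in \citet[Section~2.2]{cibulka}, who credit the underlying example of a clique with pendant leaves to Micek and Walczak.

Let $\Psi=\exists x_1\forall x_2\cdots\exists x_{m-1}\forall x_m\,\varphi$, where $m\ge2$ is even, $\varphi$ is in disjunctive normal form, and no term contains a variable together with its negation. Deciding whether $\Psi$ is true is PSPACE-complete: negate a quantified CNF formula \citep{stockmeyer} and insert dummy variables.

The \emph{conflict graph} $\Gamma$ has \emph{layers} $Y_1,\dots,Y_{m+1}$, where $Y_i=\{x_i,\neg x_i\}$ for $i\le m$ and $Y_{m+1}$ is the set of terms. Each layer is a clique of $\Gamma$, and each term is adjacent to the negations of its literals. Let $Y=V(\Gamma)\cup\{h\}$, where $h$ is a new vertex. The vertices of $Y_i$ have weight $2^{m+1-i}$, and $w(h)=2^{m+1}$. All vertices added below have weight $0$.

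Start with $Y$ and no edges. For each edge $uv$ of $\Gamma$, add a \emph{bundle} of $2m+4$ vertices adjacent exactly to $u$ and $v$. Add also a bundle of $2m+4$ vertices adjacent only to $h$. Let $Z$ be the union of the bundles. We finish in two ways.
\begin{itemize}
\item For the split graph $G_s$, make $Y$ a clique. If necessary, add one vertex to the bundle of $h$ so that the order is even. Put $\kappa=w(h)$.
\item For the bipartite graph $G_b$, add a vertex $c$ adjacent to all of $Y$. Attach to $c$ a set $R$ of $|Y|+|Z|+2$ or $|Y|+|Z|+3$ leaves, so that the order is odd. Put $\kappa=0$.
\end{itemize}

\begin{lemma}[Opening]\label{lem:opening}
Suppose that at most $2m+3$ moves have been made in $G_s$ or $G_b$. Then $h$ is present and is a cut vertex, and a remaining vertex of $\Gamma$ is feasible if and only if none of its neighbors in $\Gamma$ has been taken.
\end{lemma}

\begin{proof}
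No bundle has been exhausted, and neither has $R$. So $h$, and $c$ in $G_b$, have been cut vertices throughout. While they are present, the graph is connected exactly when every remaining vertex of $Z$ has a remaining neighbor. This holds exactly when no edge of $\Gamma$ has lost both ends.
\end{proof}

In a position, a vertex of $Y$ is \emph{guarded} if it has a neighbor in $Z$ of degree one. A vertex of $Z$ is \emph{spare} unless it is the only such neighbor of some vertex of $Y$.

\begin{lemma}[Endgame]\label{lem:endgame}
Suppose that Bob is to move after at most $2m+3$ moves, that he has taken only vertices of $Y$, and that every remaining vertex of $Y$ is guarded. Then he can ensure that Alice collects at most $\kappa$ more.
\end{lemma}

\begin{proof}
While a vertex of $Y$ remains, Bob applies the first possible rule:
\begin{enumerate}
\item[(1)] take a feasible vertex of $Y$;
\item[(2)] take a spare vertex;
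\item[(3)] take a vertex of $R$.
\end{enumerate}
We show that he always can, and that all remaining vertices of $Y$ are guarded after his move. None of the rules makes a vertex unguarded, and a move of Alice makes at most one vertex unguarded.

Consider a turn of Bob in $G_s$, or in $G_b$ while $c$ is present. The unguarded vertices of $Y$ and the vertices of $Z$ and $R$ are feasible. A guarded vertex is not feasible: in $G_s$ the position has odd order and so is not $K_2$, and in $G_b$ the vertex separates its leaf from $c$. Hence rule (1) removes the unguarded vertex whenever there is one. If neither (1) nor (2) applies, the edges between the remaining parts of $Y$ and $Z$ form a perfect matching of these parts. In $G_s$ this contradicts the odd order. In $G_b$ the order is even at Bob's turn, so an odd number of vertices of $R$ remain and (3) applies.

It remains to consider Alice taking $c$ while a vertex of $Y$ is left. Until Bob first uses (3), all his moves lie in $Y\cup Z$, so Alice makes at most $|Y|+|Z|+1$ moves. During this time $c$ keeps a neighbor in $R$ and is a cut vertex. At each later turn of Alice, the position consists of $c$, part of $R$, and paths $cyz$ that share only $c$. She can take $c$ only if the position is a single such path, and then Bob takes $y$.

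Thus Alice can take a vertex of $Y$ only when it is guarded, which requires the position to be $K_2$. This happens at most once in $G_s$, where $h$ is the heaviest vertex. It never happens in $G_b$, where she moves in positions of odd order.
\end{proof}

\begin{theorem}[Split and Bipartite Graphs]\label{thm:split}
\GGV{} is PSPACE-complete on split graphs and on bipartite graphs.
\end{theorem}

\begin{proof}
Let $T=2^m+2^{m-2}+\dots+1$, the total weight of one vertex from each odd layer. We show, in both graphs, that Alice can secure a total of $T+\kappa$ if and only if $\Psi$ is true. This suffices, because the value is twice the total she can secure minus the weight of the graph. Taking a literal is read as making it true. By Lemma~\ref{lem:opening}, a term is then feasible after a full assignment exactly when it is satisfied.

Suppose the first $i-1$ moves took vertices of $Y_1,\dots,Y_{i-1}$ in order, where $i\le m$. Both literals of $Y_i$ are then feasible. We call move $i$ a \emph{deviation} if it is outside $Y_i$. A vertex outside $Y_i$ conflicts with at most one vertex of $Y_i$, so the opponent can answer a deviation in $Y_i$. The weight $2^{m+1-i}$ of this answer exceeds the total weight of one vertex from each later layer.

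Let $\Psi$ be true. Alice chooses literals according to a winning strategy for $\Psi$. If Bob never deviates, she takes a satisfied term at move $m+1$. If he deviates, she answers as above. Either way she has at least $T$ within $m+1$ moves, which settles $G_b$.

In $G_s$ she also obtains $h$, which at this point is still a cut vertex. She takes it as soon as it is feasible at her turn. If it is not feasible in her position $G'$, then $G'-h$ is disconnected and has odd order, so it has a component with at least two vertices or has at least three components. She takes a vertex farthest from $h$ in a largest component. This move is feasible and keeps $h$ a cut vertex, so Bob never gets $h$.

For the upper bound, Bob chooses literals in the even layers until Alice deviates or all variables are assigned. If she deviates, he answers as above. After that he takes feasible vertices of $Y$, up to his first turn at which there is none. By Lemma~\ref{lem:opening}, at most one vertex of each layer is taken, so this turn comes after at most $2m+3$ moves. At that point $h$ is guarded by its bundle. Every remaining vertex of $\Gamma$ has a neighbor in $\Gamma$ that was taken, so it is guarded by the bundle of that edge. By Lemma~\ref{lem:endgame}, Alice gains at most $\kappa$ afterwards.

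Before that point she gains at most $T$. She gains at most $T-1$ if she deviated, and also if the assignment falsifies $\varphi$. When $\Psi$ is false, Bob can choose his literals so that one of these two events occurs.
\end{proof}

\begin{corollary}\label{cor:greedy}
It is PSPACE-complete to decide whether the greedy move is optimal in a connected weighted split graph with a unique heaviest feasible vertex.
\end{corollary}

\begin{proof}
Membership follows from \eqref{eq:rec}. Given $\Psi$, renumber its variables starting from $x_3$, put $\exists x_1\forall x_2$ in front, and replace $\varphi$ by $\varphi\vee\neg x_1$. Build $G_s$ for the new formula and let $K=2(T+\kappa)$. Now double all weights and add $1$ to the weight of $x_1$. Then $x_1$ is the unique heaviest feasible vertex, and $h$ is still the heaviest vertex.

By the strategies in the preceding proof, the first move $\neg x_1$ secures $K$, and no first move other than $x_1$ secures more. The first move $x_1$ secures $K+1$ if $\Psi$ is true, and at most $K-1$ if $\Psi$ is false.
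\end{proof}

\subsection{The Dichotomy}

\begin{theorem}[$H$-free Graphs]\label{thm:dichotomy}
Let $H$ be a fixed graph. On $H$-free graphs, \GGV{} is solvable in polynomial time if $H$ is an induced subgraph of $P_4$, and is NP-hard otherwise. It is PSPACE-complete if $H$ contains a cycle or an induced $2K_2$.
\end{theorem}

\begin{proof}
If $H$ is an induced subgraph of $P_4$, every $H$-free graph is a cograph and Theorem~\ref{thm:main} applies.

Suppose that $H$ contains a cycle or an induced $2K_2$. A shortest cycle is induced, and an induced cycle of length at least six contains an induced $2K_2$. So $H$ has an induced $K_3$, $C_4$, $C_5$ or $2K_2$. In the first case all bipartite graphs are $H$-free, and in the other three all split graphs are. Theorem~\ref{thm:split} applies.

Finally, let $H$ be a $2K_2$-free forest that is not an induced subgraph of $P_4$. A $3K_1$-free forest has at most four vertices, and is either $2K_2$ or an induced subgraph of $P_4$. Hence $H$ has an induced $3K_1$. All co-bipartite graphs are then $H$-free, and Theorem~\ref{thm:cobip} applies.
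\end{proof}

\section{Conclusion}\label{sec:conclusion}

On a connected cograph, the value of GG is the alternating sum of the sorted weights, corrected at each even initial segment that is disconnected, and the order of the weights is enough to play optimally. An induced $P_4$ is the only obstruction to such an ordinal solution in all positions. Unless $\mathrm{P}=\mathrm{NP}$, cographs are also the largest class defined by one forbidden induced subgraph on which the value can be computed in polynomial time.

We leave three questions open. (i) When $H$ is a $2K_2$-free forest with three independent vertices, we have proved only NP-hardness. Is the problem PSPACE-complete on co-bipartite graphs? A positive answer would cover all these cases. (ii) Lemmas~\ref{lem:loss} and~\ref{lem:account} hold in every connected graph. Do they lead to polynomial algorithms for $P_4$-sparse graphs, or for graphs of bounded modular-width? (iii) Does Theorem~\ref{thm:ordinal} remain true if each ranking is only required to determine an optimal sequence of moves from the initial position?

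\end{document}
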